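\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{An Alignment-Free Convergence Proof for Robust Estimation
of Kronecker-Structured Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Fan, Zhang and Wang (2025) base their theory of Kronecker-structured
estimation on a local convergence theorem for Scaled Robust Gradient Descent
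(SRGD), with or without Scaled Hard Thresholding (SHT). Their proof realigns the
factors at every step. We give a shorter proof that follows only the product of
the factors, measured by one fixed quadratic form. A single inequality covers the
gradient step and the thresholding, with the original basin, contraction rate,
sparsity levels and error floor. Their rate for heavy-tailed trace regression then
follows from one exponential moment bound. Two of the original statements are
false as printed, and we give counterexamples and prove corrected versions: SHT
needs an extra hypothesis or a small modification when the Kronecker rank exceeds
one, and the regression rate can fail when all iterations share one sample.
\end{abstract}

\section{Introduction}

\subsection{Scaled Updates and the Cost of Alignment}

After its entries are rearranged, a sum of $K$ Kronecker products becomes a matrix
$LR^\top$ of rank $K$. \citet{ZFZW}, hereafter ZFZW, estimate such a matrix from
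heavy-tailed data by normalizing the partial gradients, truncating them entrywise,
and keeping the longest rows of the updated factors. Their Theorems 1 and 2, for
dense and sparse factors, assert linear convergence to a statistical error floor
at a speed that does not depend on the conditioning of the target. Every
statistical guarantee in their paper is deduced from this result, the principal
one being Theorem 3 on trace regression.

The factors are determined only up to a change of basis. ZFZW therefore align them
optimally with the true factors, both before and after each thresholding step, and
carry the aligning matrices through a series of perturbation bounds. This work can
be avoided, because the product $LR^\top$ has no ambiguity and has a simple
Lyapunov function of its own.

\subsection{Contributions}

\begin{itemize}
\item[1.] \textit{One Proof for Dense and Sparse Factors.} Theorem \ref{thm:main}
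contains Theorem 1 of ZFZW for every $K$ and their Theorem 2 for $K=1$. For
$K\ge2$ it gives their Theorem 2 under a bound that their proof uses tacitly, or
with no extra hypothesis if SHT uses the Gram matrices from before the gradient
step. The proof has three short steps and imports only textbook linear algebra.

\item[2.] \textit{One Inequality for All Truncated Means.} Lemma \ref{lem:mean}
controls both the initial estimator and the robust gradients. It yields the trace
regression rate of ZFZW when each iteration uses an independent batch (Theorem
\ref{thm:reg}).

\item[3.] \textit{Counterexamples to the Uncorrected Statements.} We do not prove
Theorem 2 for $K\ge2$, or Theorem 3, as printed: Propositions \ref{prop:gram} and
\ref{prop:reuse} show that they fail. The convergence proofs do not use these
examples.
\end{itemize}

\subsection{Related Literature}

\textit{Scaled Gradient Descent.} The closest work is ZFZW, and we know of no other
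proof of their theorems. They take the aligned distance and its perturbation lemmas
from \citet{Tong}. Scaled gradients are Riemannian gradients for a quotient metric
\citep{Mishra,Dong}, and are projections of the full gradient onto the row and
column spaces of the iterate \citep{Olikier}. Our quadratic form agrees with that
metric on the tangent space at the target. \citet{LiHuang} follow the product in
operator norm for Gaussian matrix sensing, but return to the aligned distance for
the local phase. What we add is to freeze the metric at the target and to observe
that the frozen form respects the true sparsity pattern.

\textit{Hard Thresholding.} Thresholding rows of the factors goes back at least to
\citet{Yu}. Where ZFZW use a near-nonexpansiveness bound, we use the relative
concavity inequality of \citet{LiuBarber}. Lemma \ref{lem:ht} is a row-wise version
of their Lemma 1 that allows inexact selection.

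\textit{Robust Gradients.} Lemma \ref{lem:mean} uses the exponential moment method
of \citet{Catoni}; see \citet{Chen} for moments below two. Independent batches are
standard for robust gradient methods \citep{Prasad,LiuLi}. \citet{Zhou} point out,
for sparse vectors, that concentration at a fixed parameter does not transfer
automatically to data-dependent iterates. Proposition \ref{prop:reuse} shows that
for entrywise truncation the rate itself can be lost.

Table \ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{lll}
\toprule
 & \textbf{ZFZW} & \textbf{This article}\\
\midrule
Measure of progress & Infimum over $\mathrm{GL}(K)$ & Fixed quadratic form\\
Thresholding & Separate step, second alignment & Merged with gradient step\\
Imported lemmas & Three & None\\
Truncated gradients & Four-term decomposition & One Chernoff bound\\
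\bottomrule
\end{tabular}
\end{table}

\subsection{Notations and Outline}

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_\op$ for
the spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise,
and $\|\cdot\|_{1,\infty}$ is the largest $\ell_1$ norm of a row. For pairs of
matrices, inner products and squared norms are summed over the two components. The
matrix $A_S$ is $A$ with the rows outside $S$ set to zero, $e_k$ is a coordinate
vector, and $\T(\cdot,\tau)$ clips each entry to $[-\tau,\tau]$. The letters $C$
and $c$ denote positive constants, which $\lesssim$ and $\asymp$ suppress.

Section \ref{sec:2} states the convergence theorem, Section \ref{sec:3} applies it
to trace regression, and Section \ref{sec:4} concludes. Appendices \ref{app:A} and
\ref{app:B} contain the proofs, and Appendix \ref{app:C} the counterexamples.

\section{Scaled Robust Gradient Descent and Hard Thresholding}\label{sec:2}

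\subsection{Problem Formulation and Algorithm}

Let $\cP$ be the rearrangement of entries that sends $A\otimes B$ to
$\mathrm{vec}(A)\mathrm{vec}(B)^\top\in\mathbb R^{d_1\times d_2}$. The target
$M_*=\cP(\Theta_*)$ has rank $K$, compact SVD $U_*\Sigma_*V_*^\top$, and smallest
nonzero singular value $\sigma_K$. It has $s_{L,*}$ nonzero rows and $s_{R,*}$
nonzero columns. For factors $F=(L,R)$ of full column rank $K$, put
\[
M=LR^\top=\cP(\Theta),\quad D=M-M_*,\quad
U=L(L^\top L)^{-1/2},\quad V=R(R^\top R)^{-1/2}.
\]
Thus $\|D\|=\|\Theta-\Theta_*\|$. Given a loss $\mathcal L$, let
$G_i=\cP(\nabla\mathcal L(\Theta;z_i))$, and let $G$ be its expectation at fixed
$\Theta$. The de-scaled robust gradients are
\[
G_L=\frac1n\sum_{i=1}^n\T(G_iV,\tau),\qquad
G_R=\frac1n\sum_{i=1}^n\T(G_i^\top U,\tau),
\]
with errors $\Delta_L=G_L-GV$ and $\Delta_R=G_R-G^\top U$. An iteration computes
\[
\widetilde L=L-\eta G_L(R^\top R)^{-1/2},\qquad
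\widetilde R=R-\eta G_R(L^\top L)^{-1/2},
\]
and then sets to zero all but $s_L$ rows of $\widetilde L$ and all but $s_R$ rows
of $\widetilde R$. We consider three rules.
\begin{itemize}
\item \textit{SRGD} (Algorithm 1 of ZFZW) keeps every row: $s_L=d_1$ and $s_R=d_2$.
\item \textit{SHT} (their Algorithm 2) keeps the indices of the longest rows of
$\widetilde L(\widetilde R^\top\widetilde R)^{1/2}$ and
$\widetilde R(\widetilde L^\top\widetilde L)^{1/2}$. These are the longest rows
and columns of $\widetilde L\widetilde R^\top$.
\item \textit{Lagged SHT} ranks the rows of $\widetilde L(R^\top R)^{1/2}$ and
$\widetilde R(L^\top L)^{1/2}$ instead. For $K=1$ it is the same as SHT.
\end{itemize}

\subsection{Motivation: A Block Counted Twice}

Let $P=UU^\top$ and $Q=VV^\top$, and define $P_*,Q_*$ likewise. To first order, a
step with exact gradients moves $M$ by $-\eta(PG+GQ)$. The block $PGQ$ appears
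twice, so the step need not decrease $\|D\|$. We compensate by giving that block
half the weight:
\begin{equation}\label{eq:N}
N(Z)=\|Z\|^2-\tfrac12\|P_*ZQ_*\|^2,\qquad W=D-\tfrac12P_*DQ_*.
\end{equation}
Then $\frac12\|Z\|^2\le N(Z)\le\|Z\|^2$, $\|W\|\le\|D\|$, and
$N(D+Z)=N(D)+2\ip WZ+N(Z)$.

Two properties of $W$ drive the proof. First, $PW+WQ$ equals $D$ up to second
order, so $N$ decreases by about $2\eta\ip GD$, as in ordinary gradient descent.
Second, $M-W=M_*+\frac12P_*DQ_*$ vanishes outside the nonzero rows and columns of
$M_*$, so it can serve as the sparse comparison point for thresholding.

\subsection{Computational Convergence Analysis}

The three definitions below are those of ZFZW. The first is needed only to state
the result in their terms.

\begin{definition}[Factorization Distance]
With $L_*=U_*\Sigma_*^{1/2}$ and $R_*=V_*\Sigma_*^{1/2}$,
\[
\dist(F,F_*)^2=\inf_{\Lambda\in\mathrm{GL}(K)}\Big\{
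\|(L\Lambda-L_*)\Sigma_*^{1/2}\|^2+\|(R\Lambda^{-\top}-R_*)\Sigma_*^{1/2}\|^2\Big\}.
\]
\end{definition}

\begin{definition}[Restricted Correlated Gradient]
The RCG condition holds with $0<\alpha\le\beta$ if
$\ip GD\ge\frac\alpha2\|D\|^2+\frac1{2\beta}\|G\|^2$ whenever $M$ has rank at most $K$.
\end{definition}

\begin{definition}[Stability]
The robust gradients are stable at $F$ if
\[
\|(\Delta_L)_{S_1}\|^2\le\phi\|D\|^2+\xi_L^2,\qquad
\|(\Delta_R)_{S_2}\|^2\le\phi\|D\|^2+\xi_R^2
\]
whenever $|S_1|\le s_L+s_{L,*}$ and $|S_2|\le s_R+s_{R,*}$. We write
$\xi^2=\xi_L^2+\xi_R^2$.
\end{definition}

\begin{theorem}[Local Convergence]\label{thm:main}
Let $c_0=10^{-6}$ and $0<\eta\le1/(32\beta)$. Assume the RCG condition, and
stability at each iterate with $\|D\|\le\sigma_K/2$. Assume also that
\begin{gather}
\phi\le c_0\alpha^2,\qquad \xi^2\le c_0\alpha^3\beta^{-1}\sigma_K^2,\qquad
\dist(F_0,F_*)^2\le c_0\alpha\beta^{-1}\sigma_K^2,\label{eq:small}\\
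s_L\ge\min\Big\{d_1,\Big(\frac{64}{\eta\alpha}\Big)^2s_{L,*}\Big\},\qquad
s_R\ge\min\Big\{d_2,\Big(\frac{64}{\eta\alpha}\Big)^2s_{R,*}\Big\}.\label{eq:sparse}
\end{gather}
Only in the case of unlagged SHT with $K\ge2$, assume further that those iterates
satisfy
\begin{equation}\label{eq:extra}
\max(\|\Delta_L\|_\op,\|\Delta_R\|_\op)\le\beta\sigma_K.
\end{equation}
Then for every $j$ the factors $L_j,R_j$ have full column rank,
$\dist(F_j,F_*)\asymp\|\Theta_j-\Theta_*\|$, and
\[
\|\Theta_j-\Theta_*\|^2\le
5\Big(1-\frac{\eta\alpha}2\Big)^j\dist(F_0,F_*)^2+\frac{76\,\xi^2}{\alpha^2}.
\]
\end{theorem}

For $\eta\asymp\beta^{-1}$, the contraction factor is $1-c\alpha/\beta$ and
\eqref{eq:sparse} asks for sparsity levels of order $(\beta/\alpha)^2$ times the
true ones, exactly as in ZFZW. The starting point need not be sparse. ZFZW display
no factor in front of the first term, but their bound must be read up to such a
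constant: for scalars $M_*=1$ and $L_0=R_0=1+t$ with $t>0$, we have
$\|D_0\|^2\ge2\dist(F_0,F_*)^2$, and a short step does not halve the left side.

The proof in ZFZW treats $\widetilde L$ and $\widetilde R$ as close to the true
factors before thresholding, which requires a bound like \eqref{eq:extra}.
Stability on sparse sets does not provide one, and the condition cannot be dropped.

\begin{proposition}[Failure of Unlagged SHT]\label{prop:gram}
Let $K=2$, $\alpha=\beta=\sigma_K=1$ and $s_{L,*}=s_{R,*}=2$. For any
$\eta,\tau,\xi>0$ and any $s_L=s_R$, there is an instance in which the RCG condition
holds, stability holds with $\phi=0$ at every $F$ with $\|D\|\le\tau$, and
$F_0=F_*$, but SHT produces a singular $L_1$ and $\|\Theta_1-\Theta_*\|\ge1$.
\end{proposition}

\section{Application to Matrix Trace Regression}\label{sec:3}

Consider i.i.d.\ observations $Y_i=\ip{X_i}{\Theta_*}+E_i$ and the loss
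$\frac12(Y_i-\ip{X_i}\Theta)^2$. Write $x_i=\mathrm{vec}(X_i)$,
$\theta_*=\mathrm{vec}(\Theta_*)$, $d=\max(d_1,d_2)\ge2$, and
\[
s=\max\{\min(s_L+s_{L,*},d_1),\ \min(s_R+s_{R,*},d_2)\}.
\]
The estimator has two stages and uses $J+1$ independent batches of size $n$.
\begin{enumerate}
\item \textbf{Initialization.} From the first batch, form
$\widehat\Sigma=n^{-1}\sum_i\T(x_ix_i^\top,\tau_x)$ and
$\widehat b=n^{-1}\sum_i\T(Y_ix_i,\tau_{yx})$. Let $\widehat\theta$ minimize
$\|\theta\|_1$ subject to $\|\widehat\Sigma\theta-\widehat b\|_\infty\le\varrho$.
Rearrange $\widehat\theta$ into a $d_1\times d_2$ matrix, take a best rank-$K$
approximation $M'$, and apply SHT to its factors to obtain $F_0$.
\item \textbf{Refinement.} Run $J$ iterations with lagged SHT, each on a new batch.
\end{enumerate}

\begin{assumption}[Moment Conditions]\label{as:mom}
The vector $x_i$ is centered, its covariance $\Sigma_x$ has spectrum in
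$[\alpha_x,\beta_x]\subset(0,\infty)$, and $\E[E_i\mid X_i]=0$. For some
$\epsilon,\lambda\in(0,1]$, we have $\E[|E_i|^{1+\epsilon}\mid X_i]\le\mu_e$ and
$\E|x_i^\top v|^{2+2\lambda}\le\mu_x$ for all unit vectors $v$.
\end{assumption}

Let $\mu_\eff=\mu_e\sup\E|a^\top\cP(X_i)b|^{1+\epsilon}$, the supremum being over
unit vectors $a,b$ of which one is a coordinate vector and the other is $s$-sparse.
This is $M_{\eff,1+\epsilon,s}$ in ZFZW. With $\delta=\min(\epsilon,\lambda)$, let
$\mu_{xx}$ and $\mu_{yx}$ be upper bounds on all the moments
$\E|x_{ik}x_{il}|^{1+\lambda}$ and $\E|Y_ix_{ik}|^{1+\delta}$, which are finite
under Assumption \ref{as:mom}. Writing $\ell=n^{-1}\log d$, we use the tuning of ZFZW:
\[
\tau\asymp(\mu_\eff/\ell)^{\frac1{1+\epsilon}},\quad
\tau_x\asymp(\mu_{xx}/\ell)^{\frac1{1+\lambda}},\quad
\tau_{yx}\asymp(\mu_{yx}/\ell)^{\frac1{1+\delta}},\quad
\varrho=C_1\ell(\tau_x\|\theta_*\|_1+\tau_{yx}),
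\]
where $C_1$ is a sufficiently large constant.

\begin{theorem}[Rate for Trace Regression]\label{thm:reg}
Let Assumption \ref{as:mom} hold, let $\eta\asymp\beta_x^{-1}$ with
$\eta\le1/(32\beta_x)$, and let \eqref{eq:sparse} hold with $\alpha=\alpha_x$.
Suppose $n$ is large enough that, for a sufficiently small constant $c$,
\begin{equation}\label{eq:n}
s_{L,*}s_{R,*}\|\Sigma_x^{-1}\|_{1,\infty}^2\varrho^2\le\frac{c\alpha_x\sigma_K^2}{\beta_x},
\quad
sK\mu_x^2\Big(\frac{\sigma_K}\tau\Big)^{2\lambda}\le c\alpha_x^2,
\quad
sK(\tau\ell)^2\le\frac{c\alpha_x^3\sigma_K^2}{\beta_x}.
\end{equation}
Put
\[
\mathcal E=\alpha_x^{-1}\sqrt{sK}
\left[\frac{\mu_\eff^{1/\epsilon}\log d}{n}\right]^{\frac\epsilon{1+\epsilon}}.
\]
If $J\ge4(\eta\alpha_x)^{-1}\log(\sigma_K/\mathcal E)$, then
$\|\Theta_J-\Theta_*\|\lesssim\mathcal E$ with probability at least $1-4(J+1)d^{-6}$.
The same holds for unlagged SHT if $K=1$, or if \eqref{eq:n} holds with $d$ in
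place of $s$.
\end{theorem}

Apart from factors involving the moments, the signal and $\Sigma_x$, the conditions
\eqref{eq:n} ask that $n/\log d$ exceed
$(s_{L,*}s_{R,*})^{\frac{1+\delta}{2\delta}}$, $(sK)^{\frac{1+\epsilon}{2\lambda}}$
and $(sK)^{\frac{1+\epsilon}{2\epsilon}}$. The first is the condition that defines
$\mathfrak C_1$ in Theorem 3 of ZFZW. The other two are imposed in their proof, the
second in a stronger form. Their proof also ends with the factor $\sqrt{sK}$,
although their statement prints $\sqrt s$.

ZFZW prove stability at a fixed $F$ and then apply it to iterates computed from the
same sample. The resulting claim is false, which is why we use independent batches.

\begin{proposition}[Failure under Sample Reuse]\label{prop:reuse}
Fix $\eta\in(0,1/2]$. There is a sequence of models with $K=\epsilon=\lambda=1$,
$\theta_*=e_1$, $\|\Sigma_x-I\|_{1,\infty}\to0$, moment constants of order one,
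$s\asymp n^{1/10}$ and $\log d\asymp\log n$, with the following property. If the
initialization and all iterations use the same $n$ observations, then with
probability tending to one,
\[
\|\Theta_J-\Theta_*\|\gtrsim\frac{n^{1/10}}{\log n}\sqrt{\frac{s\log d}n}
\qquad\text{for all }J\ge2.
\]
\end{proposition}

\begin{remark}[Cost of Independent Batches]
Equal batches use $(J+1)n$ observations. The familiar device of geometrically
growing batches keeps the factor $J$ out of the rate. Let $q=1-\eta\alpha_x/2$ and
let $n_{\min}$ be the least size satisfying \eqref{eq:n}. Initialize with
$n_{\min}$ observations, give iteration $j=0,\dots,J-1$ a batch of size
$\lceil\max(n_{\min},nq^{(J-1-j)/2})\rceil$, and tune each batch to its size. Then
$\xi^2$ is inflated at step $j$ by at most $Cq^{-(J-1-j)/2}$, while the recursion
\eqref{eq:rec} discounts that step by $q^{J-1-j}$. The error remains
$O(\mathcal E)$, with $O(Jn_{\min}+n\beta_x/\alpha_x)$ observations in total.
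\end{remark}

\section{Conclusion and Discussion}\label{sec:4}

Halving the weight of one block of the error lets scaled gradient descent be
analyzed like ordinary projected gradient descent. The curvature of the rank
constraint contributes a term of order $\eta\|G\|\|D\|^2/\sigma_K$, which the RCG
condition absorbs throughout a basin of radius $c\sqrt{\alpha/\beta}\,\sigma_K$.
Thresholding requires no change of norm. This matters when $\beta/\alpha$ is large:
the change of norm in ZFZW costs a factor $1+O(\sqrt{\alpha/\beta})$ per step,
which a contraction by $1-c\alpha/\beta$ does not offset.

Theorem \ref{thm:main} does not depend on the model, but we have not re-examined the
applications in ZFZW to generalized linear and bilinear models. It would also be
useful to know which assumptions on the design allow one sample to be reused.

\appendix

\section{Computational Convergence}\label{app:A}

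Throughout this appendix, $\sigma=\sigma_K$, $r=\|D\|$ and $\rho=r/\sigma$. If
$\rho\le0.01$, Weyl's inequality gives $\sigma_K(M)\ge0.99\sigma$. The factors then
have full column rank, and $\Gamma=U^\top MV=(L^\top L)^{1/2}(R^\top R)^{1/2}$
satisfies $\|\Gamma^{-1}\|_\op\le1/(0.99\sigma)$. We use the linear map
\[
\cA(H_L,H_R)=H_LV^\top+UH_R^\top,\qquad\text{with adjoint}\quad
\cA^*Z=(ZV,Z^\top U).
\]
Both maps have norm at most $\sqrt2$, and $(G_L,G_R)=\cA^*G+(\Delta_L,\Delta_R)$.

\subsection{Convergence of SRGD and SRGD--SHT}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We maintain the bound $N(D_j)\le38c_0\alpha\beta^{-1}\sigma^2$ by induction. It
holds for $j=0$, since $\|D_0\|\le1.5\dist(F_0,F_*)$ by Lemma \ref{lem:dist}. Fix
$j$, drop it from the notation, and mark the next iterate by $+$. Put $g=\|G\|$ and
$\nu^2=2\phi r^2+\xi^2$. The RCG condition gives $g\le2\beta r$. Together with
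$r^2\le2N(D)$ and \eqref{eq:small}, this yields
\begin{equation}\label{eq:apriori}
\rho^2\le10^{-4}\alpha/\beta,\qquad \eta(\sqrt2\,g+\nu)\le\sigma/100.
\end{equation}

\noindent\textit{Step 1.} (Row selection)

Let $A=\widetilde L(R^\top R)^{1/2}=MV-\eta G_L$, and let $S$ be the set of kept
rows. We claim that no discarded row of $A$ is more than twice as long as any kept
row. This is immediate for SRGD and lagged SHT. Unlagged SHT ranks the rows of
$\widetilde L\widetilde R^\top=A\widetilde V^\top$, where
$\widetilde V=V-\eta G_R\Gamma^{-\top}$. It therefore suffices that $\widetilde V$
have full rank and condition number at most $2$.

Since $Q_*$ involves only $s_{R,*}$ coordinates, $\|Q_*G_R\|\le g+\nu$. By Lemma
\ref{lem:geo}(a) and \eqref{eq:apriori}, $\|Q_*\widetilde V-V\|_\op\le0.03$, so
$\sigma_K(\widetilde V)\ge0.97$. This settles $K=1$. For $K\ge2$, condition
\eqref{eq:extra} gives
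$\|\widetilde V\|_\op\le1+\eta(g+\beta\sigma)/(0.99\sigma)\le1.1$, and the claim
follows. The right factor is symmetric.

\medskip\noindent\textit{Step 2.} (One inequality for the whole update)

Define $H=(H_L,H_R)$ by $H_L=(L_+-L)(R^\top R)^{1/2}$ and
$H_R=(R_+-R)(L^\top L)^{1/2}$, and let $w=\cA^*W$. The matrix $B=(M-W)V$ has at
most $s_{L,*}$ nonzero rows. Since $A_S=MV+H_L$,
\[
A_S-B=WV+H_L,\qquad A_S-A=H_L+\eta G_L.
\]
By Lemma \ref{lem:ht} and \eqref{eq:sparse}, the inner product of these two
matrices is at most $\gamma\|A_S-B\|^2$, where $\gamma=\eta\alpha/64\le1/16$. (It
is zero if $s_L=d_1$.) As $A_S-B$ has at most $s_L+s_{L,*}$ nonzero rows, only
those rows of $\Delta_L$ enter the inner product. Adding the same inequality for
the right factor, we obtain
\begin{equation}\label{eq:vi}
\ip{w+H}{H+y}\le\gamma\|w+H\|^2,\qquad y=\eta(\cA^*G+\Delta'),\quad\|\Delta'\|\le\nu,
\end{equation}
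where $\Delta'$ is the restriction of $(\Delta_L,\Delta_R)$ to the rows in question.

Writing $H+y=(w+H)-(w-y)$ in \eqref{eq:vi} gives $(1-\gamma)\|w+H\|\le\|w-y\|$.
Hence $\|H\|\le3\|w\|+2\|y\|\le\sigma/10$, by $\|w\|\le\sqrt2\,r$ and
\eqref{eq:apriori}, so Lemma \ref{lem:geo}(c) applies. Now expand \eqref{eq:vi},
using $2|\ip Hy|\le\frac14\|H\|^2+4\|y\|^2$ and
$2\gamma\|w+H\|^2\le4\gamma\|w\|^2+\frac14\|H\|^2$. This gives the second
inequality in
\begin{equation}\label{eq:step}
N(D_+)-N(D)\le2\ip wH+\tfrac32\|H\|^2\le-2\ip wy+4\|y\|^2+4\gamma\|w\|^2.
\end{equation}

\noindent\textit{Step 3.} (Contraction)

By Lemma \ref{lem:geo}(b), $\ip w{\cA^*G}\ge\ip GD-3\rho rg$. Inserting this and
the RCG condition into \eqref{eq:step}, we get
\[
\frac{N(D_+)-N(D)}\eta\le
-\alpha r^2-\frac{g^2}\beta+6\rho rg+3r\nu+16\eta g^2+8\eta\nu^2+\frac{\alpha r^2}8.
\]
The middle terms satisfy
\[
6\rho rg\le\frac{g^2}{2\beta}+18\beta\rho^2r^2,\quad
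3r\nu\le\frac{\alpha r^2}8+\frac{18\nu^2}\alpha,\quad
16\eta g^2\le\frac{g^2}{2\beta},\quad
8\eta\nu^2\le\frac{\nu^2}\alpha.
\]
Both $18\beta\rho^2$ and $38\phi/\alpha$ are at most $\alpha/8$, so the total is at
most $-\alpha r^2/2+19\xi^2/\alpha$. Since $N(D)\le r^2$,
\begin{equation}\label{eq:rec}
N(D_+)\le\Big(1-\frac{\eta\alpha}2\Big)N(D)+\frac{\eta\alpha}2\cdot\frac{38\xi^2}{\alpha^2}.
\end{equation}
By \eqref{eq:small}, this closes the induction. Iterating \eqref{eq:rec} and using
$\|D_j\|^2\le2N(D_j)$ and $N(D_0)\le2.25\dist(F_0,F_*)^2$ gives the error bound.
Finally, $\rho\le0.01$ at every iterate. This gives full column rank and, by Lemma
\ref{lem:dist}, the equivalence of the two distances.
\end{proof}

\subsection{Auxiliary Lemmas}

The first lemma contains all the geometry of the rank constraint.

\begin{lemma}\label{lem:geo}
Let $\rho\le0.01$.
\begin{itemize}
\item[(a)] $\|P-P_*\|_\op\le\rho$ and $\|Q-Q_*\|_\op\le\rho$.
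\item[(b)] $\|\cA\cA^*W-D\|\le3\rho r$.
\item[(c)] If $L_+=L+H_L(R^\top R)^{-1/2}$ and $R_+=R+H_R(L^\top L)^{-1/2}$ with
$\|H\|\le\sigma/10$, then $N(D_+)\le N(D)+2\ip{\cA^*W}H+\frac32\|H\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Orthogonal projections of equal rank satisfy
$\|P-P_*\|_\op=\|(I-P)U_*\|_\op$ \citep[Section 2.5]{GVL}. Since $(I-P)M=0$, we
have $(I-P)U_*=-(I-P)DV_*\Sigma_*^{-1}$, whose norm is at most $\rho$. The same
argument applies to $Q$.

(b) We have $\cA\cA^*W=PW+WQ$. By (a), this lies within $2\rho r$ of
\[
P_*W+WQ_*=D-(I-P_*)D(I-Q_*).
\]
The matrix $D(I-Q_*)=M(I-Q_*)$ is fixed by $P$. The subtracted term therefore
equals $(P-P_*)D(I-Q_*)$, which has norm at most $\rho r$.

(c) Let $h=\|H\|$. Multiplying out gives $D_+=D+Z+Z'$, where $Z=\cA H$ and
$Z'=H_L\Gamma^{-1}H_R^\top$, so that $\|Z'\|\le h^2/\sigma$. By
$2\ip ab\le\frac12\|a+b\|^2$,
\[
\|Z\|^2=h^2+2\ip{U^\top H_L}{H_R^\top V}\le h^2+\tfrac12\|U^\top ZV\|^2
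=h^2+\tfrac12\ip Z{PZQ}.
\]
Since $\|PZQ-P_*ZQ_*\|\le2\rho\|Z\|$, we get $N(Z)\le h^2+\rho\|Z\|^2\le1.02h^2$.
As $\sqrt N$ is a norm dominated by $\|\cdot\|$,
\[
N(D_+)-N(D)-2\ip WZ=2\ip W{Z'}+N(Z+Z')
\le2\rho h^2+(\sqrt{1.02}+0.1)^2h^2\le\tfrac32h^2.\qedhere
\]
\end{proof}

The second lemma adapts the relative concavity bound of \citet{LiuBarber}.

\begin{lemma}\label{lem:ht}
Let $|S|=k$, and suppose no row of $A$ outside $S$ is more than twice as long as
any row in $S$. If $B$ has at most $k_*\le k$ nonzero rows, then
\[
\ip{A_S-B}{A_S-A}\le\sqrt{k_*/k}\,\|A_S-B\|^2.
\]
\end{lemma}

\begin{proof}
Let $O$ index the nonzero rows of $B$ outside $S$, and $O'$ the zero rows of $B$
inside $S$. The left side equals $\ip{B_O}{A_O}$, so we may assume $O$ is nonempty.
Then $|O'|\ge k-k_*+|O|\ge|O|k/k_*$, and hence
$\|A_O\|\le2\sqrt{k_*/k}\,\|A_{O'}\|$. Conclude with
$2\|B_O\|\|A_{O'}\|\le\|B_O\|^2+\|A_{O'}\|^2\le\|A_S-B\|^2$.
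\end{proof}

The last lemma only translates between the two distances. It is a local form of a
comparison due to \citet{Tong}.

\begin{lemma}\label{lem:dist}
Write $\dist=\dist(F,F_*)$. Then $r\le\sqrt2\dist+\dist^2/(2\sigma)$, and
$\dist\le r/(1-\rho)$ if $\rho<1$.
\end{lemma}

\begin{proof}
For invertible $\Lambda$, let $A=(L\Lambda-L_*)\Sigma_*^{1/2}$ and
$B=(R\Lambda^{-\top}-R_*)\Sigma_*^{1/2}$. Then
\[
D=AV_*^\top+(U_*+A\Sigma_*^{-1})B^\top,
\]
which gives the first bound. For the second, take
$\Lambda=R^\top V_*\Sigma_*^{-1/2}$, so that $A=DV_*$. The matrix
$L\Lambda\Sigma_*^{-1/2}=U_*+A\Sigma_*^{-1}$ has singular values at least $1-\rho$.
Hence $\Lambda$ is invertible, and the identity gives
$(1-\rho)\|B\|\le\|D(I-Q_*)\|$. Combine this with $\|A\|=\|DQ_*\|$.
\end{proof}

\section{Matrix Trace Regression}\label{app:B}

\subsection{Truncated Means}

\begin{lemma}\label{lem:mean}
Let $\zeta_1,\dots,\zeta_n$ be independent copies of $\zeta=a+b$, and let
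$\epsilon,\lambda\in(0,1]$. With probability at least $1-2d^{-10}$,
\[
\Big|\frac1n\sum_{i=1}^n\T(\zeta_i,\tau)-\E\zeta\Big|\le
4\tau^{-\epsilon}\,\E|a|^{1+\epsilon}+4\tau^{-\lambda}\,\E|b|^{1+\lambda}+10\tau\ell.
\]
\end{lemma}

\begin{proof}
The cases $|x|\le1$, $x>1$ and $x<-1$ each give
$e^{\T(x,1)}\le1+x+\min(|x|,x^2)$. The minimum is at most $|x|^p$ for every
$p\in[1,2]$, and $|\zeta|\le2\max(|a|,|b|)$. Therefore
\[
\E e^{\T(\zeta,\tau)/\tau}\le
\exp\big(\E\zeta/\tau+4\E|a/\tau|^{1+\epsilon}+4\E|b/\tau|^{1+\lambda}\big).
\]
Apply Markov's inequality to the product over $i$, and repeat with $-\zeta$.
\end{proof}

\subsection{Initialization, Stability and Convergence}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
We verify the hypotheses of Theorem \ref{thm:main}. With $v=\theta-\theta_*$, the
expected gradient is $\Sigma_xv$. The quantity $v^\top\Sigma_xv$ is at least
$\alpha_x\|v\|^2$ and at least $\|\Sigma_xv\|^2/\beta_x$. Averaging gives the RCG
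condition with $(\alpha,\beta)=(\alpha_x,\beta_x)$.

\medskip\noindent\textit{Step 1.} (Initialization)

This is the usual Dantzig selector argument, which ZFZW also use. Apply Lemma
\ref{lem:mean} with a single summand to each entry of $\widehat\Sigma$ and
$\widehat b$. With probability at least $1-4d^{-6}$,
\[
\|\widehat\Sigma-\Sigma_x\|_\infty\le C_1\tau_x\ell,\qquad
\|\widehat b-\Sigma_x\theta_*\|_\infty\le C_1\tau_{yx}\ell.
\]
Then $\|(\widehat\Sigma\theta-\widehat b)-\Sigma_x(\theta-\theta_*)\|_\infty\le\varrho$
whenever $\|\theta\|_1\le\|\theta_*\|_1$. So $\theta_*$ is feasible,
$\|\widehat\theta\|_1\le\|\theta_*\|_1$, and $v=\widehat\theta-\theta_*$ satisfies
$\|v\|_\infty\le2\varrho\|\Sigma_x^{-1}\|_{1,\infty}$. The $\ell_1$ comparison also
places at least half of $\|v\|_1$ on the support of $\theta_*$, which has at most
$s_{L,*}s_{R,*}$ elements. Hence
\[
\|v\|^2\le\|v\|_1\|v\|_\infty\le8s_{L,*}s_{R,*}\|\Sigma_x^{-1}\|_{1,\infty}^2\varrho^2.
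\]
Optimality of $M'$ gives $\|M'-M_*\|\le2\|v\|$. The discarded rows of $M'$ have
Frobenius norm at most $\|M'-M_*\|$, because $M_*$ has at most $s_L$ nonzero rows.
The same holds for the discarded columns, so $\|D_0\|\le6\|v\|$. The first
condition in \eqref{eq:n} and Lemma \ref{lem:dist} now give the bound on
$\dist(F_0,F_*)$ in \eqref{eq:small}.

\medskip\noindent\textit{Step 2.} (Stability)

Condition on the earlier batches, so that $F$ is fixed, and suppose
$\|D\|\le\sigma_K/2$. Let $Z_i=\cP(X_i)$, and let $v_k$ be the $k$th column of $V$,
an $s$-sparse unit vector. The $(l,k)$ entry of $G_iV$ is $a+b$, where
\[
a=-E_i\,e_l^\top Z_iv_k,\qquad b=\ip{Z_i}D\,e_l^\top Z_iv_k.
\]
Here $\E|a|^{1+\epsilon}\le\mu_\eff$, and
$\E|b|^{1+\lambda}\le\mu_x\|D\|^{1+\lambda}$ by the Cauchy--Schwarz inequality. The
entries of $G_i^\top U$ obey the same bounds. By Lemma \ref{lem:mean}, with
probability at least $1-4d^{-8}$, every entry of $\Delta_L$ and $\Delta_R$ has
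absolute value at most
\[
C\tau\ell+4\mu_x(\sigma_K/\tau)^\lambda\|D\|.
\]
Summing squares over at most $sK$ entries gives stability with
\[
\phi=32sK\mu_x^2(\sigma_K/\tau)^{2\lambda},\qquad
\xi^2=CsK(\tau\ell)^2\asymp\alpha_x^2\mathcal E^2.
\]
These satisfy \eqref{eq:small} by the last two conditions in \eqref{eq:n}. If those
conditions hold with $d$ in place of $s$, summing over all entries also gives
\eqref{eq:extra}.

\medskip\noindent\textit{Step 3.} (Conclusion)

Take a union bound over the $J+1$ batches and apply Theorem \ref{thm:main}. The
choice of $J$ ensures $(1-\eta\alpha_x/2)^J\sigma_K^2\le\mathcal E^2$.
\end{proof}

\section{Counterexamples}\label{app:C}

\subsection{Unlagged Thresholding}

\begin{proof}[Proof of Proposition \ref{prop:gram}]
Let $d_1=d_2=d$, $L_0=R_0=[e_1,e_2]$, $M_*=L_0R_0^\top$ and $v=e_3+\dots+e_d$. Take
the loss $\frac12\|M-M_*-z\|^2$, with $z$ uniform on $0$ and
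$\pm\tau(ve_1^\top+e_1v^\top)$. Then $G=D$, so the RCG condition holds with
$\alpha=\beta=1$. Consider the sample $z_1=\tau(ve_1^\top+e_1v^\top)$,
$z_2=\dots=z_n=0$.

When $\|D\|\le\tau$, only the first observation can be truncated, and every entry
of $\Delta_L$ and $\Delta_R$ is at most $2\tau/n$ in absolute value. Stability thus
holds with $\phi=0$ once $16(s_L+2)\tau^2/n^2\le\xi^2$, whatever $d$ is.

With $t=\eta\tau/n$, the gradient step gives
$\widetilde L=\widetilde R=[e_1+tv,\,e_2]$. The second row of
$\widetilde L\widetilde R^\top$ has length $1$. The first has length
$\sqrt{1+t^2(d-2)}$, and the others have length $t\sqrt{1+t^2(d-2)}$. For large $d$
the second row is strictly the shortest and is discarded. Then the second column of
$L_1$ vanishes, and the $(2,2)$ entry of $M_1-M_*$ is $-1$.
\end{proof}

\subsection{Sample Reuse}

\begin{proof}[Proof of Proposition \ref{prop:reuse}]
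\textit{Step 1.} (The model)

Take $d_2=1$, $d=d_1=n^{40}$, $\theta_*=e_1$, $m=\lceil n^{1/10}\rceil$, $s_L=4m$
and $B=\{2,\dots,m+1\}$. Let $\omega$ equal $n^{-2}$ with probability
$1/(1+n^{-2})$ and $-1$ otherwise, so it has mean zero and variance $n^{-2}$. With
probability $1-m/n$, an observation is \emph{regular}: $x_i$ consists of
independent random signs. Otherwise it is \emph{spiked}:
$x_i=\omega_i(\mathbf 1_B\pm n^{10}e_k)$, with a uniform sign and a uniform index
$k$. The noise is $E_i=n\omega_i'$. Here $\omega_i,\omega_i'$ are copies of
$\omega$, and all choices are independent. The noise has variance one, and
\[
\Sigma_x=\Big(1-\frac mn\Big)I+\frac m{n^3}\big(\mathbf 1_B\mathbf 1_B^\top+n^{-20}I\big),
\qquad \sup_{\|v\|=1}\E|x_i^\top v|^4\le3+\frac{8m(m^2+1)}n.
\]
So the model has the stated properties. With $u=\tau/n$, the tuning satisfies
$\tau_x\asymp\tau_{yx}\asymp\tau\asymp\sqrt{n/\log n}$ and $\varrho\asymp u\log n$.

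The following hold with probability tending to one. All $\omega_i$ and $\omega_i'$
equal $n^{-2}$. The number $m'$ of spiked observations lies in $[m/2,2m]$, and their
indices $k$ are distinct and form a set $S$ disjoint from $\{1\}\cup B$. By
Hoeffding's inequality,
$\|n^{-1}\sum_{\text{regular}}x_ix_i^\top-I\|_\infty\le n^{-1/3}$. We work on this
event and reflect coordinates so that all spikes are positive. Then $E_i=1/n$ for
all $i$, and each spiked predictor equals $n^{-2}\mathbf 1_B+n^8e_k$.

\medskip\noindent\textit{Step 2.} (Initialization)

We have $\|\widehat\Sigma e_1-e_1\|_\infty\le n^{-1/3}$ and
$\|\widehat b-\widehat\Sigma e_1\|_\infty=O(u)=o(\varrho)$. Under the first Dantzig
constraint alone, the unique $\ell_1$ minimizer is
$(\widehat b_1-\varrho)e_1/\widehat\Sigma_{11}$. This vector satisfies the other
constraints too. Hence $\theta_0=(1-O(u\log n))e_1$.

\medskip\noindent\textit{Step 3.} (The recursion)

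Since $R$ is a scalar, the product $\theta=LR$ evolves by
\[
\theta_+=\Big(1-\frac{\eta g'}{\|\theta\|}\Big)\mathrm{HT}(\theta-\eta g),\quad
g=\frac1n\sum_i\T(r_ix_i,\tau),\quad
g'=\frac1n\sum_i\T\Big(\frac{r_ix_i^\top\theta}{\|\theta\|},\tau\Big),
\]
where $r_i=x_i^\top\theta-Y_i$ and $\mathrm{HT}$ keeps the $4m$ entries of largest
magnitude. Suppose $v=\theta-e_1$ satisfies $\|v\|_\infty\le3mu$, as it does
initially. Then $\|v\|_1=O(m^2u)$ and $\|v\|^2=o(u)$. The regular observations are
not truncated, and they contribute $v_k+o(u)$ to $g_k$ and $v_1+o(u)$ to $g'$. All
remainders here and below are uniform over coordinates and iterations.

The spiked observations contribute nothing to $g_1$. Let $f_1$ be their contribution
to $g'$, and $f_k$ their contribution to $g_k$ for $k\ge2$, so that $|f_k|\le2mu$
for all $k$. The first coordinate is always kept, and the kept coordinates satisfy
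\begin{equation}\label{eq:dyn}
v_{+,1}=(1-2\eta)v_1-\eta f_1+o(u),\qquad
v_{+,k}=(1-\eta)v_k-\eta f_k+o(u)\quad(k\ge2).
\end{equation}
Hence $\|v\|_\infty\le3mu$ persists. Outside $\{1\}\cup B\cup S$ we have $f_k=0$, so
those coordinates stay $o(u)$. This set has at most $4m$ elements, so thresholding
removes only entries of size $o(u)$. Thus \eqref{eq:dyn} holds for every coordinate.

\medskip\noindent\textit{Step 4.} (A persistent oscillation)

Define
\[
t_{j,k}=\frac{(-1)^{j-1}\theta_{j,k}}{\eta u}\quad(k\in S),\qquad
t_{j,k}=\frac{(-1)^{j-1}\theta_{j,k}}{\eta m'u}\quad(k\in B).
\]
At $j=0$, each spiked residual is $-1/n$, so $f_k=-u$ on $S$ and $f_k=o(u)$ on $B$.
Hence $t_{1,k}=1+o(1)$ on $S$ and $t_{1,k}=o(1)$ on $B$.

If $t_{j,k}\ge\eta/2$ throughout $S$, then every spiked residual has sign
$(-1)^{j-1}$ and size at least $n^7$. All nonzero entries of the spiked gradients
are then clipped, so $f_k=(-1)^{j-1}u$ on $S$ and $f_k=(-1)^{j-1}m'u$ on $B$. By
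\eqref{eq:dyn},
\[
t_{j+1,k}=1-(1-\eta)t_{j,k}+o(1)\qquad(k\in S\cup B).
\]
For large $n$, this recursion maps the values $t_{1,k}$ and the interval
$[\eta/2,1+\eta/2]$ into that interval. So $t_{J,k}\ge\eta/2$ on $B$ for all
$J\ge2$, and $\|\theta_J-\theta_*\|\ge\eta^2m^{3/2}u/4$. The claim follows because
$\sqrt{s\log d/n}\asymp\sqrt m\,u\log n$.
\end{proof}

\end{document}
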